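\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Private Learning of Generative Models with Public Data:\\ Counting Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

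\begin{document}
\maketitle

\begin{abstract}
We determine how many public samples are needed, in the worst case, to learn a generative model with $k$ real parameters in total variation distance under pure differential privacy. The model is specified only by its sampler. Its parameters are unbounded, and its distributions need not have densities.

With $m$ public samples and target error $\alpha$, the optimal failure probability is exactly $\Pr[\Bin(m,\alpha)<k]$. Thus about $k/\alpha$ public samples suffice, however large the sampler is. This covers all samplers definable in an o-minimal structure, including neural networks with the usual activations. For arithmetic programs, $O(k/\alpha)$ public samples and polynomially many private samples suffice simultaneously.

If the sampler uses only $+,-,\times,\div$, then $k$ public samples suffice for every error, confidence and privacy level, and $k-1$ do not suffice in general. For every subclass of such a model, the public sample complexity does not depend on the target error, and the public data may come from any distribution that overlaps the target. All our upper bounds come from compressing a generative model to $k$ of its samples.
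\end{abstract}

\section{Introduction}

Pure differential privacy (DP)~\cite{dmns06} is incompatible with unbounded parameters. A class containing infinitely many well-separated distributions has no pure DP learner at any sample size~\cite{bksw19}, and this already excludes Gaussians with an unknown mean.

A little public data can remove the obstruction. Bie, Kamath, and Singhal~\cite{bks22} showed that $d+1$ public samples make Gaussians in $\R^d$ privately learnable. Ben-David, Bie, Canonne, Kamath, and Singhal~\cite{bbcks23} explained this by proving that the public sample complexity of a class is, up to constants, the number of samples needed to compress it in the sense of~\cite{abhlmp20}. Equivalently, it is the number needed to \emph{list learn} the class, that is, to output a finite list containing an accurate hypothesis.

Applying this equivalence requires a compression scheme, and these have been built one class at a time. The general bound in~\cite{bbcks23} requires the VC dimension of the Yatracos class instead. That quantity is hard to access for a model given by a sampler, whose densities are integrals over latent variables if they exist at all. The bound also scales as $1/\alpha$ in the target error $\alpha$, whereas the bound for Gaussians does not involve $\alpha$, and~\cite{bbcks23} ask what accounts for the difference. We take up the following question.
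\begin{quote}\itshape
Given a program that turns noise into data, how many public samples are needed to fit it privately?
\end{quote}
The worst-case answer depends on the number of real parameters of the program. Its size affects only the number of private samples.

\subsection{Our contributions}

A \emph{generator} maps a parameter $\theta\in\R^k$ and Gaussian or uniform noise $Z\in\R^r$ to a sample $g_\theta(Z)\in\R^d$. We call it \emph{tame} if it is definable in an o-minimal structure (Section~\ref{sec:models}). Any bounded number of arithmetic operations, comparisons, roots, exponentials and logarithms gives a tame generator. Examples include mixtures of Gaussians, deep generative networks, and diffusion samplers with a fixed number of steps. Put
\[
\beta^*(m,k,\alpha)\coloneqq\Pr[\Bin(m,\alpha)<k].
\]

\begin{theorem}[The exact public sample complexity (Informal; see Theorems~\ref{thm:exact} and~\ref{thm:lower})]\label{thm:i1}
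If $\beta>\beta^*(m,k,\alpha)$, then every tame model with $k$ parameters can be learned to error $\alpha$, with failure probability $\beta$, from $m$ public samples and finitely many private samples. If $\beta<\beta^*(m,k,\alpha)$, then some such model cannot.
\end{theorem}

At constant confidence the threshold is $\Theta(k/\alpha)$, with absolute constants. Reaching this order does not require an excessive amount of private data.

\begin{theorem}[Arithmetic programs (Informal; see Theorem~\ref{thm:agnostic})]
Suppose that the generator is computed in $t$ arithmetic operations and comparisons. Then the model has a proper, $3$-agnostic, public-private $\eps$-DP learner with $m$ public and $n$ private samples, where
\[
m=O\left(\frac k\alpha\right)\qquad\text{and}\qquad n=\tilde O\left(\frac{krt}{\alpha^2}+\frac{krt}{\alpha\eps}\right).
\]
\end{theorem}

For instance, a ReLU generator with $k$ unbounded weights needs $O(k/\alpha)$ public samples at any depth.

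Next, we identify a large family of models for which the factor $1/\alpha$ disappears. A generator is \emph{rational} if it uses only $+,-,\times,\div$. Gaussians are rational models, as are polynomial transformations of Gaussians~\cite{cllz23} and networks with polynomial or rational activations.

\begin{theorem}[One public sample per parameter (Informal; see Theorems~\ref{thm:rational} and~\ref{thm:lower})]\label{thm:i3}
Every rational model with $k$ parameters is public-privately learnable with $k$ public samples, for all $\alpha,\beta,\eps>0$. For some such model, $k-1$ public samples do not suffice for any $\alpha,\beta<1$.
\end{theorem}

\begin{theorem}[Distribution shift and accuracy boosting (Informal; see Theorem~\ref{thm:rational} and Corollary~\ref{coro:boost})]
For a rational model, $O(k/\gamma)$ public samples from any distribution within distance $1-\gamma$ of the target suffice for learning to any error. For every subclass of the model, a learner with any error below $1$ can be boosted to any positive error with no further public samples.
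\end{theorem}

The Gaussian lower bound of~\cite{bbcks23} holds for an error that is exponentially small in $d$, and they ask whether it holds for an error independent of $d$. By the last theorem it holds for every error below $1$.

\subsection{Technical overview}

\paragraph{From distributions to sets.} Suppose that, for most $z$, the point $g_\theta(z)$ equals $g_{\theta'}(z')$ for some $z'$ very close to $z$. A tame map close to the identity nearly preserves volume, so the two distributions are close in total variation. It therefore suffices to find a $\theta'$ that can produce most samples from roughly the right noise. The noise is hidden, but a list learner can try all of its rounded values.

\paragraph{A walk in parameter space.} Each sample, together with its rounded noise, now constrains $\theta'$. Uniform convergence over these constraints would cost a number of samples that grows with the size of the generator. We use the encoder's knowledge of $\theta$ to avoid this cost. The encoder walks away from $\theta$ until some sample is about to be violated, then walks along the boundary of that constraint, and so on. After at most $k$ stages it reaches a point that the decoder can identify. Each stage discards only the constraints that would have stopped the walk before any sample did. Their total mass is bounded by a uniform order statistic, which gives the binomial tail.

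\paragraph{Rational generators.} With only $k$ samples, the walk preserves a small positive fraction of the constraints. For rational generators this is enough. If two of them can be matched on a small set of noise values, analytic continuation through $\mathbb C^r$ extends the matching to nearly all noise values. The difficulty is to make this uniform over unbounded coefficients. We do so by finding polynomial coordinates on the sample space in which a degenerating sequence of generators converges without losing rank.

\subsection{Related work}

We build on the framework of~\cite{bks22,bbcks23}, whose learners apply private hypothesis selection~\cite{bksw19,aak21} after a public preprocessing step. Enumerating the unknown labels of public points is standard in public-private classification~\cite{abm19}. Under approximate DP, public data is unnecessary for Gaussian mixtures~\cite{aal24,amn24}, and by a recent theorem it is unnecessary for every learnable class~\cite{aab26}. Packing bounds rule out such a theorem for pure DP.

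Non-private guarantees for generators include total variation bounds for one-layer models~\cite{wds19,jkurp23} and bounds in weaker metrics for smooth generators~\cite{sbd21}. For binary classification, Goldberg and Jerrum~\cite{gj95} bound the VC dimension of arithmetic programs, and Johnson and Laskowski~\cite{jl10} compress o-minimal concept classes with $k$ parameters to $k$ examples and bounded side information. The usual generalization bound for such a scheme pays for the side information, and our walk is designed to avoid that payment.

The analysis of the walk uses Tukey's statistically equivalent blocks~\cite{tukey47} and is related to stable compression~\cite{bhmz20}. The same binomial tail is the exact feasibility bound of Campi and Garatti~\cite{cg08} for convex programs with random constraints. Our constraints need not be convex. The infinitesimal perturbations that we use are borrowed from real algebraic geometry~\cite{bpr06}.

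\subsection{Limitations}

\paragraph{Running times and private samples.} Our learners search over exponentially long lists. The private sample complexity is explicit only for the semialgebraic case of Theorem~\ref{thm:agnostic}. In particular, the learner with exactly $k$ public samples has the parametric rate up to a logarithm, with a constant that we do not bound.

\paragraph{Worst-case optimality.} Theorems~\ref{thm:i1} and~\ref{thm:i3} are tight over all models with $k$ parameters. A particular model can need fewer public samples, as Gaussians do. We also leave the boundary case $\beta=\beta^*$ undecided.

\section{Preliminaries}

\subsection{Notation}

We write $\tv(p,q)=\sup_A(p(A)-q(A))$, with $A$ ranging over Borel sets, and $\dist(p,L)=\inf_{q\in L}\tv(p,q)$. Lebesgue measure is $\lambda$, and $\triangle$ is symmetric difference. Throughout, $\alpha,\beta\in(0,1)$ and $k\ge1$. Constants in $O(\cdot)$ are absolute, constants in $O_g(\cdot)$ depend on the generator $g$, and $\tilde O$ hides logarithmic factors.

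\subsection{Public-private learning}

\begin{definition}[Public-private learner~\cite{bbcks23}]
An algorithm taking $m$ public and $n$ private points is \emph{public-private $\eps$-DP} if, for every public input, changing one private point changes the probability of any output event by a factor of at most $e^\eps$. It is an \emph{$(\alpha,\beta,\eps)$-learner} for a class $\cQ$ if, in addition, on i.i.d.\ points from any $p\in\cQ$ it outputs $q$ with $\tv(p,q)\le\alpha$ with probability at least $1-\beta$.
\end{definition}

\begin{fact}[Private hypothesis selection~\cite{bksw19,aak21}]\label{fact:select}
For every finite list $L$ of distributions there is an $\eps$-DP algorithm that, given
\[
n=O\left(\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\log\frac{2|L|}\beta\right)
\]
samples from any $p$, outputs $q\in L$ with $\tv(p,q)\le3\dist(p,L)+\alpha$ with probability at least $1-\beta$.
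\end{fact}

\subsection{Generative models}\label{sec:models}

Fix a noise distribution $\pi$ on $\R^r$ whose coordinates are independent, each standard Gaussian or uniform on $[0,1]$. Its density is at most $1$, and its mass outside $[-R,R]^r$ is at most $r/R$. A \emph{generator with $k$ parameters} is a map $g\colon\R^k\times\R^r\to\R^d$. We write $p_\theta$ for the law of $g_\theta(Z)$ with $Z\sim\pi$, and $\cQ_g=\{p_\theta:\theta\in\R^k\}$.

A set or function is \emph{definable} in an expansion of the ordered field $\R$ if it is described by a first-order formula with real constants. The expansion is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals~\cite{vdd98}. The field itself is o-minimal, and its definable sets are the semialgebraic sets. It remains o-minimal after adding $\exp$~\cite{wilkie96} and the Gaussian distribution function~\cite{speissegger99}.

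\begin{definition}[Tame, semialgebraic and rational generators]
\leavevmode
\begin{enumerate}
\item $g$ is \emph{tame} if it is definable in some o-minimal expansion of $\R$.
\item $g$ has \emph{size $t$}, where $t\ge\max\{r,d,2\}$, if its graph is a union of at most $2^t$ sets of the form $\{(\theta,z,x):\exists v\in\R^t\ \Phi(\theta,z,x,v)\}$. Here $\Phi$ is a conjunction of at most $t$ polynomial equations and inequalities of degree at most $t$.
\item $g$ is \emph{rational} if it is a polynomial map divided by a polynomial, with value $0$ where the denominator vanishes.
\end{enumerate}
\end{definition}

A program that makes at most $t\ge\max\{r,d\}$ arithmetic operations, square roots and sign tests on any input has size at most $3t$: take one set for each computation path and one variable for each intermediate value. Similarly, a ReLU network with $U$ units, counting inputs and outputs, has size $O(U)$.

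\subsection{Tame geometry}

A \emph{definable family} is the family of slices of one definable set. Item 5 below is from~\cite{laskowski92}, and the others can be found in~\cite{vdd98}.

\begin{fact}[O-minimal structures]\label{fact:omin}
\leavevmode
\begin{enumerate}
\item Definable sets are Borel and have null boundaries. A definable function is $C^1$ near almost every point of its domain. A bounded definable function on $(0,1)$ has a limit at $0$.
\item A point can be chosen definably from each nonempty member of a definable family.
\item Members of a definable family can be split definably into boundedly many locally closed sets. They have boundedly many connected components, which form a definable family. There is a definable family of continuous paths joining any two points within a component.
\item For a definable map $\R^k\to\R^k$, the values with infinite preimage form a definable null set.
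\item Every definable family has finite VC dimension.
\end{enumerate}
\end{fact}

\begin{lemma}[Volume of tubes]\label{lem:tube}
For every definable family of null sets $N\subseteq\R^r$ there is a constant $C$ such that $\lambda\big((N+[-\sigma,\sigma]^r)\cap[-R,R]^r\big)\le CR^r\sigma$ for all $\sigma>0$ and $R\ge1$.
\end{lemma}
\begin{proof}
Thicken $N$ in one coordinate at a time. The intermediate sets lie in definable families, so they meet each axis-parallel line in at most $C'$ intervals, for a constant $C'$. Each of the $r$ steps therefore adds volume at most $2C'\sigma(2R)^{r-1}$ inside the cube.
\end{proof}

The next fact is used only for explicit bounds on the number of private samples.

\begin{fact}[Semialgebraic bounds]\label{fact:semi}
Let $\mathcal P$ be a set of $s\ge1$ real polynomials of degree at most $D\ge2$.
\begin{enumerate}
\item \emph{(Block elimination~\cite[Section~14.1]{bpr06}.)} Let the variables be $(w,v)$ with $v\in\R^e$. There are $s^{e+1}D^{O(e)}$ polynomials in $w$, of degree $D^{O(e)}$, such that the set of sign vectors of $\mathcal P(w,\cdot)$ is constant on each connected set where these polynomials have constant signs.
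\item \emph{(\cite[Chapter~7]{bpr06}.)} In $k$ variables, the sign conditions of $\mathcal P$ have $(O(sD))^k$ connected components in total.
\item \emph{(\cite[Theorem~1.1]{bl21}.)} In a ball of radius $R$ in $\R^r$, the fraction of points within distance $\sigma$ of the zero set of a nonzero polynomial of degree $D$ is $O(rD\sigma/R)$.
\end{enumerate}
\end{fact}

Call a set \emph{$K$-simple} if there are at most $K$ polynomials of degree at most $K$ such that its indicator is constant on every connected set where each of them vanishes either everywhere or nowhere. Suppose that $g$ has size $t$. Consider any set defined by $O(t)$ existential quantifiers applied to at most two copies of the graph of $g$ and $O(t)$ quadratic conditions. Applying block elimination to each of its at most $4^t$ pieces shows that it is $K$-simple with
\begin{equation}\label{eq:K}
K=t^{O(t)}.
\end{equation}

\section{Compressing a generative model to \texorpdfstring{$k$}{k} samples}

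A \emph{$T$-bit decoder} is a Borel map $(\R^d)^k\times\{0,1\}^T\to\R^k$. Its \emph{list} $L$ on a sample of size $m$ consists of all $p_{\hat\theta}$ such that $\hat\theta$ is decoded from $k$ sample points and some bit string. Thus $|L|\le m^k2^T$. An encoder who knows the target can send the message of the best member of $L$, so a guarantee for $L$ is a compression scheme in the sense of~\cite{abhlmp20}. This section proves the following theorem.

\begin{theorem}[Compression for tame models]\label{thm:compress}
Let $g$ be a tame generator with $k$ parameters, and let $\eta\in(0,\frac12)$. There is a $T$-bit decoder with the following property. For any distributions $p,\tilde p$ on $\R^d$, any $\alpha$, and any $m\ge k$, its list on $m$ samples from $\tilde p$ satisfies
\[
\dist(p,L)\le\dist(p,\cQ_g)+\tv(p,\tilde p)+\alpha+5\eta
\]
with probability at least $1-\beta^*(m,k,\alpha)$. Here $T=O_g(\log(1/\eta))$, and $T=O(krt\log^2(t/\eta))$ if $g$ has size $t$.
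\end{theorem}

\subsection{Matching the noise implies closeness in total variation}

For $\rho>0$, let
\[
G_\rho(\theta,\theta')\coloneqq\big\{z\in\R^r: g_\theta(z)=g_{\theta'}(z+u)\text{ for some }u\in[-\rho,\rho]^r\big\}.
\]

\begin{proposition}[Matching the noise]\label{prop:rigid}
Let $g$ be tame and $\eta\in(0,\frac12)$. There is $\rho\in(0,\frac12)$ such that, for all $\theta,\hat\theta,\theta'$ and all Borel sets $A$,
\[
\pi\big(G_\rho(\theta,\theta')\cap G_\rho(\hat\theta,\theta')\cap g_\theta^{-1}(A)\big)\le p_{\hat\theta}(A)+\eta.
\]
Here $\log(1/\rho)=O_g(\log(1/\eta))$, and $\log(1/\rho)=O(t\log(t/\eta))$ if $g$ has size $t$.
\end{proposition}

The conclusion persists when $\rho$ is decreased. Taking $\hat\theta=\theta'$ gives
\begin{equation}\label{eq:twoway}
\tv(p_\theta,p_{\theta'})\le1-\pi(G_\rho(\theta,\theta'))+\eta.
\end{equation}

To prove the proposition, let $R=\lceil2r/\eta\rceil$, let $1/\sigma$ be a positive integer, and set $\rho=\sigma^2$. Divide $\R^r$ into closed \emph{boxes} of side $\sigma$ with vertices in $\sigma\mathbb Z^r$. Write $f=g_\theta$, $h=g_{\theta'}$ and $G=G_\rho(\theta,\theta')$. A box $B$ is \emph{regular} if it is disjoint from $G$, or if there are a $C^1$ map $u\colon B\to[-\rho,\rho]^r$ and a number $\kappa\in[3\sigma,4\sigma]$ such that
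\[
h(z+u(z))=f(z)\quad\text{and}\quad|\partial_ju_i(z)|\ne\kappa\qquad\text{for all $z\in B$ and all $i,j$.}
\]

\begin{claim}\label{clm:regular}
The irregular boxes in $[-R,R]^r$ have total volume at most $M\sigma$, where $M=O_g(R^r)$ does not depend on $\theta,\theta',\sigma$. If $g$ has size $t$, one can take $M=R^rt^{O(t)}$.
\end{claim}
\begin{proof}
Choose $u(z)$ for $z\in G$ definably in $(z,\theta,\theta',\rho)$. Let $N$ consist of the points that have neither a neighbourhood disjoint from $G$, nor a neighbourhood inside $G$ on which $u$ is $C^1$ with all $|\partial_ju_i|\neq\kappa$. By Fact~\ref{fact:omin}, $N$ is null for all but countably many $\kappa$. Fix such a $\kappa\in[3\sigma,4\sigma]$. Boxes are connected, so every box that misses $N$ is regular. The sets $N$ lie in one definable family, and Lemma~\ref{lem:tube} gives the first bound.

For the second bound we need a choice of $u$ of low degree. We start with an observation. Let $\psi$ take values in $\R\cup\{+\infty\}$, and suppose that a $K$-simple set $E$ satisfies
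\[
\{(x,v):v>\psi(x)\}\subseteq E\subseteq\{(x,v):v\ge\psi(x)\}.
\]
Let $P(x,v)$ be the square-free part of $v$ times the product of the nonzero polynomials associated with $E$. Then $W=\Res_v(P,\partial_vP)$ is a nonzero polynomial of degree $K^{O(1)}$. Over a connected component of $\{W\ne0\}$, the real roots of $P(x,\cdot)$ are simple and are given by analytic functions of $x$. Each open band that they delimit lies inside $E$ or outside $E$. Hence, on this component, $\psi$ is either identically $+\infty$ or one of these analytic functions.

Apply the observation first to each coordinate of $h$, with $K$ as in~\eqref{eq:K}. This gives a nonzero polynomial $W_0$ of degree $t^{O(t)}$ such that $h$ is continuous where $W_0\ne0$. Next, let
\[
U_z=\{u\in[-\rho,\rho]^r:h(z+u)=f(z)\},\qquad\psi(z,w)=\inf_{u\in U_z}w\cdot u.
\]
The set $E=\{(z,w,v):\exists u\in U_z,\ w\cdot u\le v\}$ is $K$-simple, so we obtain $P(z,w,v)$ and $W(z,w)$. Fix $w_0$ with $W(\cdot,w_0)\not\equiv0$.

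Suppose that $W(\cdot,w_0)$ has no zero in a box $B$, that $W_0$ has no zero in $B+[-\rho,\rho]^r$, and that $B$ meets $G$. Then $\psi$ is analytic near $B\times\{w_0\}$, and $U_z$ is nonempty and compact for $z\in B$. If $u$ minimizes $w_0\cdot u$ over $U_z$, then $w\mapsto w\cdot u-\psi(z,w)$ is nonnegative and vanishes at $w_0$. Therefore $u=\nabla_w\psi(z,w_0)$. This gives an analytic choice $u(z)\in U_z$.

Implicit differentiation gives $\partial_ju_i=A_{ij}/(\partial_vP)^3$, evaluated at $(z,w_0,\psi(z,w_0))$, where $A_{ij}$ is a polynomial of degree $t^{O(t)}$. So the polynomial
\[
W_{ij}(z,\kappa)=\Res_v\big(P,\,A_{ij}-\kappa(\partial_vP)^3\big)\big|_{w=w_0}
\]
vanishes whenever $\partial_ju_i(z)=\kappa$. For a fixed $z$ with $W(z,w_0)\ne0$, it vanishes for only finitely many $\kappa$, because the leading coefficient of $P$ is nonzero and all its complex roots are simple. Choose $\kappa\in[3\sigma,4\sigma]$ such that no $W_{ij}(\cdot,\pm\kappa)$ is the zero polynomial. Every irregular box then lies within distance $2\sigma\sqrt r$ of the zero set of
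\[
W_0\cdot W(\cdot,w_0)\cdot\prod_{i,j,\pm}W_{ij}(\cdot,\pm\kappa).
\]
This polynomial has degree $t^{O(t)}$. Apply Fact~\ref{fact:semi}(3) in the ball of radius $R\sqrt r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Take $1/\sigma=\lceil(4M+28r^2)/\eta\rceil$, which gives the stated bounds on $\rho$. Let $B\subseteq G$ be a regular box. Then $|\partial_ju_i|<\kappa$ on $B$. Otherwise, by connectedness, $\partial_ju_i$ would be above $\kappa$ throughout $B$ or below $-\kappa$ throughout $B$. It would follow that $u_i$ changes by at least $3\rho$ along an edge, which is impossible.

Hence $\|Du\|\le4r\sigma<1$. The map $\phi(z)=z+u(z)$ is injective on $B$, and its Jacobian determinant is at least $(1-4r\sigma)^r\ge1-4r^2\sigma$. It sends all but a $2r\sigma$ fraction of $B$ into $B$, and $h\circ\phi=f$. So for every $A$,
\[
\lambda(B\cap f^{-1}(A))\le\lambda(B\cap h^{-1}(A))+6r^2\sigma\lambda(B).
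\]
That is, the images of the uniform distribution on $B$ under $g_\theta$ and $g_{\theta'}$ are within $6r^2\sigma$ in total variation. If $B$ is also regular for $(\hat\theta,\theta')$ and lies in $G_\rho(\hat\theta,\theta')$, then its images under $g_\theta$ and $g_{\hat\theta}$ are within $12r^2\sigma$.

Averaging the density of $\pi$ over each box changes $\pi$ by at most $r\sigma$ in total variation. Indeed, a uniform coordinate is unchanged, and the Gaussian density has variation less than $1$. Make this replacement on both sides of the desired inequality and sum over boxes. The error is at most $2r\sigma$ from the replacement, $12r^2\sigma$ from regular boxes, $2M\sigma$ from irregular boxes, and $\eta/2$ from outside $[-R,R]^r$. The total is at most $\eta$.
\end{proof}

\subsection{A walk in parameter space}

We need a form of Tukey's theorem on statistically equivalent blocks~\cite{tukey47}, and include its proof.

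\begin{lemma}[Sequential blocks]\label{lem:tukey}
Draw $m\ge k$ points independently from $\mu$, and attach independent uniform labels to break ties. For $j=1,\dots,k$, let $y_j$ be the least point not yet chosen, according to a total preorder $\preceq_j$ that may depend on $y_1,\dots,y_{j-1}$. Assume that these relations are jointly measurable. With probability at least $1-\beta^*(m,k,\alpha)$,
\[
\mu\{y:y\prec_jy_j\text{ for some }j\}\le\alpha.
\]
\end{lemma}
\begin{proof}
Work with labelled points, among which ties have probability zero. Let $R_j$ be the set of labelled points that come after $y_i$ in the $i$-th order for every $i\le j$, and let $\mu_j$ be its mass. Given the first $j$ choices, the other $m-j$ points are independent draws conditioned on $R_j$. The quantiles of independent draws, in an order without ties, are independent and uniform. So $\mu_{j+1}/\mu_j$ is distributed as the maximum of $m-j$ uniform variables, independently of the past.

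The law of $\mu_k$ therefore depends on neither $\mu$ nor the orders. Using the usual order on $[0,1]$ at every stage shows that $1-\mu_k$ is distributed as the $k$-th smallest of $m$ uniform variables. This exceeds $\alpha$ with probability $\beta^*(m,k,\alpha)$.
\end{proof}

\begin{proposition}[Compression for definable families]\label{prop:walk}
Let $(C_\theta)_{\theta\in\R^k}$ be a definable family of subsets of a Euclidean space $\cY$. There are a number $T_0$ and a definable rule assigning a set $\hat C\subseteq\cY$ to each message of at most $k$ points and $T_0$ bits, such that the following hold.
\begin{enumerate}
\item For every message, finite measure $\nu$ and $\delta>0$, some $\theta'$ has $\nu(\hat C\triangle C_{\theta'})<\delta$.
\item Fix $\theta$, and draw $m\ge k$ samples from a distribution $\mu$ on $\cY\cup\{\bot\}$. With probability at least $1-\beta^*(m,k,\alpha)$, some message made from sample points in $\cY$ has $\mu(\hat C\triangle C_\theta)\le\alpha$.
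\end{enumerate}
If $\{(\theta,y):y\in C_\theta\}$ is $K$-simple, with $K\ge2$, then $T_0=O(k\log K)$.
\end{proposition}

\begin{proof}
There are finitely many definable functions $F_l(\theta,y)\ge0$, continuous in $\theta$, with the following property. For each $y$, the truth value of $y\in C_\theta$ is constant on any connected set of parameters on which $\{l:F_l(\theta,y)=0\}$ is constant. In the $K$-simple case, take the squares of the associated polynomials. In general, split $\{\theta:y\in C_\theta\}$ into locally closed sets $S$, and take the distances to the closed sets $\overline S$ and $\overline S\setminus S$. The distance to the empty set is taken to be $1$.

\paragraph{Infinitesimal thresholds.} We use positive thresholds $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_k)$. A property holds \emph{eventually} if it holds when
\[
b_1,b_2,\dots,b_k,a_k,\dots,a_1
\]
are chosen in this order, each sufficiently small given the earlier ones. Eventually this sequence is decreasing. Finite conjunctions of eventual properties are eventual. By o-minimality, applied to one variable at a time, either a definable property or its negation holds eventually, and which one holds is definable in any remaining variables. By Fubini's theorem, a definable null set is eventually avoided.

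\paragraph{Decoding.} A message consists of a length $j\le k$, points $y_1,\dots,y_j$, indices $l_1,\dots,l_j$, symbols $c_i\in\{a_i,b_i\}$, and an integer $s$. For given thresholds it determines the compact set
\[
V_j=\{\vartheta\in\R^k:\|\vartheta\|\le1/b_1,\ F_{l_i}(\vartheta,y_i)=c_i\text{ for all }i\le j\}.
\]
This set has boundedly many connected components. In the $K$-simple case it has $K^{O(k)}$, by Fact~\ref{fact:semi}(2) after summing the squares of the equations. This gives the bound on $T_0$.

The \emph{anchor} of a component is its lexicographically least point. Let $\vartheta(a,b)$ be the $s$-th anchor of $V_j$ in lexicographic order, or $0$ if there is none. Define
\[
\vartheta(b)=\lim_{a_k\to0}\cdots\lim_{a_1\to0}\vartheta(a,b),\qquad
\hat C=\lim_{b_1\to0}\cdots\lim_{b_k\to0}C_{\vartheta(b)},
\]
where sets converge pointwise. These limits exist and are definable by Fact~\ref{fact:omin}(1). Dominated convergence proves the first assertion.

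\paragraph{Encoding.} Fix $\theta$. For $y\in\cY$ let $I(y)=\{l:F_l(\theta,y)=0\}$, and define open sets
\[
O_j(y)=\{\vartheta:F_l(\vartheta,y)<a_j\text{ for }l\in I(y),\quad F_l(\vartheta,y)>b_j\text{ for }l\notin I(y)\}.
\]
Put $O_j(\bot)=\R^k$. For each $y$, eventually $\theta\in O_1(y)\cap V_0$ and $\overline{O_j(y)}\subseteq O_{j+1}(y)$.

The walk starts at $\theta_0=\theta$. Its later positions are definable functions of the thresholds. At stage $j\le k$ we have $\theta_{j-1}\in V_{j-1}$ eventually. Using Fact~\ref{fact:omin}(3), let $\gamma_j\colon[0,1]\to V_{j-1}$ be a path from $\theta_{j-1}$ to the anchor of its component. Let $\tau_j(y)$ be the first time at which $\gamma_j$ is outside $O_j(y)$, or $\infty$ if there is none. Declare that
\[
y\preceq_jy'\quad\Longleftrightarrow\quad\tau_j(y)\le\tau_j(y')\text{ eventually}.
\]
This is a total preorder, and it is definable from $\theta$ and $y_1,\dots,y_{j-1}$. Let $y_j$ be the least sample not yet chosen, as in Lemma~\ref{lem:tukey}.

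If $\tau_j(y_j)=\infty$ eventually, follow $\gamma_j$ to the anchor and stop, with a message of length $j-1$. The preorders of any remaining stages are trivial. Otherwise $y_j\neq\bot$, and we follow $\gamma_j$ as far as $\theta_j=\gamma_j(\tau_j(y_j))$.

The walk has the following invariant.
\begin{equation}\label{eq:inv}
\text{If $y\succeq_iy_i$ for all $i\le j$, then eventually the first $j$ stages stay in $\overline{O_j(y)}\cap V_0$.}
\end{equation}
Indeed, by induction stage $j$ starts inside $O_j(y)$, and it ends no later than time $\tau_j(y)$. The point $y_j$ was available at all earlier stages, so the invariant also gives $\theta_{j-1}\in O_j(y_j)$. Thus, if the walk has not stopped, $\theta_j$ is on the boundary of $O_j(y_j)$. One of the finitely many equations $F_l(\theta_j,y_j)=c$, with $c\in\{a_j,b_j\}$, must hold eventually. Record the first such pair as $(l_j,c_j)$. Then $\theta_j\in V_j$ eventually, and the walk continues.

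Suppose that all $k$ stages record an equation. The thresholds $c_1,\dots,c_k$ are distinct coordinates of $(a,b)$, so $V_k$ is eventually finite by Fact~\ref{fact:omin}(4). Hence $\theta_k$ is an anchor. In every case the walk ends at an anchor, whose index $s$ is eventually constant. This completes the message.

\paragraph{Accuracy.} By Lemma~\ref{lem:tukey}, it suffices to show that $\hat C$ and $C_\theta$ agree at every $y\in\cY$ with $y\succeq_jy_j$ for all $j$. Let $N(a_k,b)$ be the connected component containing $\theta$ of the compact set
\[
\{\vartheta\in V_0:F_l(\vartheta,y)\le a_k\text{ for }l\in I(y),\quad F_l(\vartheta,y)\ge b_k\text{ for }l\notin I(y)\}.
\]
By~\eqref{eq:inv}, eventually $\vartheta(a,b)\in N(a_k,b)$. These components are compact and decrease as $a_k\to0$. So, eventually in $b$, the point $\vartheta(b)$ lies in $\bigcap_{a_k>0}N(a_k,b)$. A nested intersection of compact connected sets is connected. This one contains $\theta$, and at each of its points the vanishing functions are exactly those indexed by $I(y)$. Hence $y\in C_{\vartheta(b)}$ if and only if $y\in C_\theta$. Taking the limits in $b$ finishes the proof.
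\end{proof}

\subsection{The decoder}

We now apply the walk to a generator. The following statement is also used in Section~\ref{sec:rational}.

\begin{proposition}[Decoding a parameter]\label{prop:decode}
Let $g$ be tame and $\rho,\eta\in(0,\frac12)$. There is a $T$-bit decoder with the following property. Fix $\theta$, random variables $\tilde X$ and $Z\sim\pi$, and an event $\cE$ on which $\tilde X=g_\theta(Z)$. Draw $m\ge k$ independent copies of $\tilde X$. With probability at least $1-\beta^*(m,k,\alpha)$, some message from this sample decodes to a $\hat\theta$ such that, for some $\theta'$,
\begin{equation}\label{eq:decode}
\Pr\big[\cE\text{ and }Z\in G_\rho(\theta,\theta')\cap G_\rho(\hat\theta,\theta')\big]\ge\Pr[\cE]-\alpha-3\eta.
\end{equation}
The probabilities in~\eqref{eq:decode} refer to a fresh draw. Here $T=O_g(\log(1/\rho\eta))$. If $g$ has size $t$, then $T=O\big(kr\log(r/\rho\eta)+kt\log t\log(1/\eta)\big)$.
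\end{proposition}

\begin{proof}
Let $\bar z$ be $z$ rounded to a nearest point of $\rho\mathbb Z^r$. Define
\[
C_\theta=\big\{(x,w):x\in g_\theta(w+[-\tfrac\rho2,\tfrac\rho2]^r)\big\},\qquad S(\theta,C)=\{z:(g_\theta(z),\bar z)\in C\}.
\]
Then $S(\theta,C_\theta)=\R^r$ and $S(\theta,C_{\theta'})\subseteq G_\rho(\theta,\theta')$. We apply Proposition~\ref{prop:walk} to $(C_\theta)$. Treating $\rho$ as an extra coordinate of $y$ makes $T_0$ independent of $\rho$. For size $t$ we have $T_0=O(kt\log t)$ by~\eqref{eq:K}.

The sets $S(\theta,C_{\theta'})$ are preimages under $z\mapsto(z,\bar z,\rho)$ of members of one definable family. Their VC dimension is therefore at most some $v=O_g(1)$. For size $t$, Fact~\ref{fact:semi}(2) bounds the number of their traces on $\ell$ points by $(O(\ell K^2))^{2k}$, so we can take $v=O(kt\log t)$. By the $\epsilon$-net theorem~\cite{behw89}, there is a set $\cN\subset\R^r$ of size $O((v/\eta)\log(1/\eta))$ meeting every difference of two of these sets that has $\pi$-measure above $\eta$. By Sauer's lemma, the sets have $(1/\eta)^{O(v)}$ traces on $\cN$.

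For any decoded set $\hat C$, the same bound holds for the traces $S(\vartheta,\hat C)\cap\cN$ with $\vartheta\in\R^k$. To see this, choose one $\vartheta$ for each trace. Only finitely many membership queries to $\hat C$ are involved, and by Proposition~\ref{prop:walk}(1) some $C_{\theta'}$ answers all of them in the same way.

Let $Y=(\tilde X,\bar Z)$ if $\cE$ holds and $\|Z\|_\infty\le r/\eta$, and let $Y=\bot$ otherwise. Then $\Pr[Y\in C_\theta]\ge\Pr[\cE]-\eta$. With the required probability, Proposition~\ref{prop:walk} applied to $m$ copies of $Y$ yields $\hat C$ with
\[
\Pr[Y\in\hat C]\ge\Pr[\cE]-\alpha-\eta.
\]
Our message contains the $\tilde X$-parts of the chosen points, padded to $k$ points. Its bits specify their $\bar Z$-parts, the $T_0$ bits of the walk, and the index of the trace $S(\theta,\hat C)\cap\cN$. The $\bar Z$-parts take $O(kr\log(r/\rho\eta))$ bits, which gives the bounds on $T$. The decoder reconstructs $\hat C$ and chooses definably some $\hat\theta$ with the specified trace. On an invalid message it outputs $0$.

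By Proposition~\ref{prop:walk}(1), there is a $\theta'$ such that $\Pr[Y\in\hat C\triangle C_{\theta'}]\le\eta$, and such that $C_{\theta'}$ agrees with $\hat C$ at $(g_\theta(z),\bar z)$ and $(g_{\hat\theta}(z),\bar z)$ for all $z\in\cN$. The first condition gives
\[
\Pr[\cE\text{ and }Z\in S(\theta,C_{\theta'})]\ge\Pr[\cE]-\alpha-2\eta.
\]
The second shows that $S(\theta,C_{\theta'})\setminus S(\hat\theta,C_{\theta'})$ misses $\cN$, so its measure is at most $\eta$. Together these imply~\eqref{eq:decode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Use Proposition~\ref{prop:decode} with $\rho$ from Proposition~\ref{prop:rigid}. Let $\Delta=\dist(p,\cQ_g)+\tv(p,\tilde p)$, and choose $\theta$ with $\tv(p,p_\theta)\le\dist(p,\cQ_g)+\eta$. Glue maximal couplings to obtain $X\sim p$, $\tilde X\sim\tilde p$ and $Z\sim\pi$ such that $\cE=\{X=\tilde X=g_\theta(Z)\}$ has probability at least $1-\Delta-\eta$. When~\eqref{eq:decode} holds, every Borel set $A$ satisfies
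\[
p(A)\le\Delta+\alpha+4\eta+\pi\big(G_\rho(\theta,\theta')\cap G_\rho(\hat\theta,\theta')\cap g_\theta^{-1}(A)\big)\le p_{\hat\theta}(A)+\Delta+\alpha+5\eta.\qedhere
\]
\end{proof}

\section{Public-private learning of tame models}

As in~\cite{bbcks23}, we build the list from the public data and select from it with the private data.

\begin{theorem}[Agnostic and distribution-shifted learning]\label{thm:agnostic}
Let $g$ be a tame generator with $k$ parameters. There is a public-private $\eps$-DP algorithm that takes
\[
m=O\left(\frac{k+\log(1/\beta)}\alpha\right)\qquad\text{and}\qquad n=O\left(\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\Big(T+k\log m+\log\frac1\beta\Big)\right)
\]
public and private samples from arbitrary distributions $\tilde p$ and $p$, respectively. With probability at least $1-\beta$, it outputs $q\in\cQ_g$ with
\[
\tv(p,q)\le3\dist(p,\cQ_g)+3\tv(p,\tilde p)+\alpha.
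\]
Here $T=O_g(\log(2/\alpha))$, and $T=O(krt\log^2(t/\alpha))$ if $g$ has size $t$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:compress} with error $\alpha/12$ and $\eta=\alpha/60$. By a Chernoff bound, the stated $m$ gives $\beta^*(m,k,\alpha/12)\le\beta/2$. Then apply Fact~\ref{fact:select} to the list, with error $\alpha/2$ and failure probability $\beta/2$.
\end{proof}

To reach the exact threshold, we must avoid the factor $3$ lost in selection.

\begin{theorem}[Learning at the exact threshold]\label{thm:exact}
Let $g$ be a tame generator with $k$ parameters, let $\eps>0$, and suppose that $\beta>\beta^*(m,k,\alpha)$. Then $\cQ_g$ has an $(\alpha,\beta,\eps)$-learner with $m$ public samples and finitely many private samples.
\end{theorem}
\begin{proof}
The hypothesis implies $m\ge k$. By continuity, there is $\eta\in(0,\alpha/8)$ with $\beta^*(m,k,\alpha-8\eta)<\beta$. Except with this probability, Theorem~\ref{thm:compress} gives a list with $\dist(p,L)\le\alpha-3\eta$.

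Theorem~\ref{thm:agnostic} provides, in particular, a non-private learner for $\cQ_g$ with expected error at most $\eta/2$. Run it on $J$ disjoint blocks of private data to obtain $\hat p_1,\dots,\hat p_J$. For $q\in L$, let
\[
s(q)=\frac1J\sum_{i=1}^J\tv(\hat p_i,q).
\]
Changing one private point changes this score by at most $1/J$. It is therefore $\eps$-DP to output $q$ with probability proportional to $\exp(-\eps Js(q)/2)$~\cite{mt07}.

We have $|s(q)-\tv(p,q)|\le\frac1J\sum_i\tv(\hat p_i,p)$ for every $q$. By Hoeffding's inequality, this exceeds $\eta$ with probability at most $e^{-J\eta^2/2}$. The selected score exceeds the minimum by more than $\eta$ with probability at most $|L|e^{-\eps J\eta/2}$. Outside these events the error is at most $\dist(p,L)+3\eta\le\alpha$. For large $J$, the total failure probability is at most $\beta$.
\end{proof}

\section{Rational models: one public sample per parameter}\label{sec:rational}

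\begin{theorem}[Public-private learning of rational models]\label{thm:rational}
Let $g$ be a rational generator with $k$ parameters, and let $\eps>0$.
\begin{enumerate}
\item $\cQ_g$ has an $(\alpha,\beta,\eps)$-learner with $k$ public samples and
\[
n=O_g\left(\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\log\frac2{\alpha\beta}\right)
\]
private samples.
\item For every $\gamma\in(0,1)$ there is a public-private $\eps$-DP algorithm with
\[
m=O\left(\frac{k+\log(1/\beta)}\gamma\right)\qquad\text{and}\qquad n=O_g\left(\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\log\frac2{\alpha\beta\gamma}\right)
\]
that has the following guarantee. Let the public and private samples come from $\tilde p$ and $p$, and let $\theta$ satisfy $\tv(\tilde p,p_\theta)\le1-\gamma$. With probability at least $1-\beta$, the output $q$ has $\tv(p,q)\le3\tv(p,p_\theta)+\alpha$.
\end{enumerate}
\end{theorem}

The theorem rests on a strengthening of~\eqref{eq:twoway}: for rational generators, it is enough to match a small fraction of the noise.

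\begin{proposition}[Propagation]\label{prop:propagate}
For every rational generator there is $C\ge1$ such that, for all $\eta\in(0,\frac12)$ and all $\theta,\theta'$,
\[
\pi\big(G_{\eta^C}(\theta,\theta')\big)\ge\eta\quad\Longrightarrow\quad\tv(p_\theta,p_{\theta'})\le2\eta.
\]
\end{proposition}

\subsection{Propagation by analytic continuation}

Call a subset of $\R^r$ \emph{$\delta$-fat} if it contains an axis-parallel cube of side $\delta$ inside $[-1/\delta,1/\delta]^r$. We first prove a qualitative statement.

\begin{lemma}\label{lem:fat}
Let $g$ be rational. For every $\delta\in(0,1)$ there is $\rho>0$ such that, for all $\theta,\theta'$, if $G_\rho(\theta,\theta')$ is $\delta$-fat, then the complement of $G_\delta(\theta,\theta')$ is not $\delta$-fat.
\end{lemma}

\begin{proof}
Suppose that the statement fails along $\rho_n\to0$, with parameters $\theta_n,\theta_n'$. Write $f_n=g_{\theta_n}$ and $h_n=g_{\theta_n'}$. We pass to subsequences freely. There are then fixed closed cubes $I,I'$ of positive volume such that, for all $n$,
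\[
I\subseteq G_{\rho_n}(\theta_n,\theta_n')\qquad\text{and}\qquad I'\cap G_\delta(\theta_n,\theta_n')=\emptyset.
\]
The maps $h_n$ and $f_n$ have numerators and denominators of degree at most a fixed $D\ge1$. Normalize their denominators $\chi_n$ and $\chi_n'$ to have unit coefficient norm, writing the zero map as $0/1$. We may assume that $\chi_n\to\chi\ne0$ and $\chi_n'\to\chi'\ne0$. After shrinking $I$, the product $\chi\chi'$ has no zero on $I$. We may also assume that the maximal rank of the differential $Dh_n$ is the same number $s$ for all $n$.

\paragraph{Coordinates in which the generators converge.} We claim that there are polynomial maps $P_n\colon\R^d\to\R^s$ of bounded degree such that $P_n\circ h_n$ converges to a rational map $H$ of maximal rank $s$. The convergence is locally uniform on $\{\chi\ne0\}\subseteq\mathbb C^r$.\footnote{This step is an elementary counterpart of the fact that the restriction of an Abhyankar valuation to a subfield is again an Abhyankar valuation.} There is nothing to prove if $s=0$. Otherwise, choose an integer $e$ so large that
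\[
\binom{e+s}s>\binom{De+s-1}{s-1}.
\]
This is possible because the left side has degree $s$ in $e$ and the right side has degree $s-1$. The vector space
\[
\mathcal V_n=\{\chi_n^e\cdot(P\circ h_n):P\in\R[x_1,\dots,x_d],\ \deg P\le e\}
\]
consists of polynomials of degree at most $De$. Some $s$ coordinates of $h_n$ have an image with nonempty interior, so $\dim\mathcal V_n\ge\binom{e+s}s$. By compactness of the Grassmannian, $\mathcal V_n$ converges to a space $\mathcal V$ satisfying the same bound.

Let $s'$ be the maximal rank of the map whose coordinates are a basis of $\mathcal V$ divided by $\chi^e$. By the constant rank theorem, on some open set this map takes only values that it also takes on a fixed affine subspace of dimension $s'$. A member of $\mathcal V$ that vanishes on this subspace therefore vanishes on an open set, and is zero. Hence $\dim\mathcal V\le\binom{De+s'}{s'}$, which forces $s'\ge s$. Choose $s$ members of $\mathcal V$ whose quotients by $\chi^e$ form a map $H$ of maximal rank $s$. Approximating them by members of $\mathcal V_n$ proves the claim.

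For $z\in I$ we have $P_n(f_n(z))=P_n(h_n(z+u))$ for some $\|u\|_\infty\le\rho_n$. So $P_n\circ f_n\to H$ uniformly on $I$. The polynomials $(\chi_n')^e\cdot(P_n\circ f_n)$ have bounded degree and converge uniformly on $I$, so their coefficients converge. It follows that $P_n\circ f_n\to H$ locally uniformly on $\{\chi\chi'\ne0\}\subseteq\mathbb C^r$.

\paragraph{A global change of noise.} Choose a real linear map $\ell\colon\R^r\to\R^{r-s}$ such that the Jacobian determinant $J$ of $\Psi=(H,\ell)$ is not identically zero. Both
\[
\Psi_n=(P_n\circ h_n,\ell)\qquad\text{and}\qquad\Phi_n=(P_n\circ f_n,\ell)
\]
converge to $\Psi$. The subset of $\mathbb C^r$ where $\chi$, $\chi'$ and $J$ are all nonzero is the complement of a proper algebraic subset, so it is connected. Choose real points $z_0\in\operatorname{int}I$ and $z_1\in I'$ in this set, and a connected open $\Omega\ni z_0,z_1$ with compact closure in it.

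Apply the inverse function theorem uniformly on $\overline\Omega$. There is $\delta'\in(0,\delta)$ such that, for large $n$ and every $z\in\Omega$, the map $\Psi_n$ is injective with invertible differential on the complex ball of radius $\delta'$ about $z$. Moreover, the image of this ball contains a ball of fixed radius about $\Psi(z)$. For large $n$ there is thus a unique $\phi_n(z)$ within $\delta'$ of $z$ with
\[
\Psi_n(\phi_n(z))=\Phi_n(z).
\]
The map $\phi_n$ is holomorphic on $\Omega$ and converges uniformly to the identity. By uniqueness and complex conjugation, it is real at real points.

\paragraph{The change of noise matches the generators.} Choose a small real open cube $Q$ about $\Psi(z_0)$. For large $n$, the map $\Psi_n$ is a diffeomorphism onto $Q$ from a real open set $U_n$ that contains a fixed neighbourhood of $z_0$. On $U_n$,
\[
\ker Dh_n\subseteq\ker D(P_n\circ h_n).
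\]
The space on the right has dimension $r-s$, and the one on the left has dimension at least $r-s$, so they are equal. Thus $h_n\circ\Psi_n^{-1}$ does not depend on the last $r-s$ coordinates of $Q$. In other words, on $U_n$ the value of $P_n\circ h_n$ determines the value of $h_n$.

Let $z$ be real and near $z_0$, and choose $u$ with $h_n(z+u)=f_n(z)$ and $\|u\|_\infty\le\rho_n$. For large $n$, both $z+u$ and $\phi_n(z)$ lie in $U_n$. The map $P_n\circ h_n$ takes the value $P_n(f_n(z))$ at both points. Therefore $h_n(\phi_n(z))=f_n(z)$.

The holomorphic map $h_n\circ\phi_n-f_n$ vanishes on a nonempty real open set, so it vanishes on all of $\Omega$. At $z_1$ this gives $z_1\in G_\delta(\theta_n,\theta_n')$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:propagate}]
The conclusion of Lemma~\ref{lem:fat} is a first-order statement about $(\delta,\rho)$ in the real field, and it persists when $\rho$ is decreased. By the Tarski--Seidenberg theorem, the supremum of the admissible $\rho\le1$ is a positive semialgebraic function of $\delta$. Such a function has a Puiseux expansion at $0$~\cite{bpr06}. Hence there is $C_1\ge1$ such that $\rho=\delta^{C_1}$ is admissible for all small $\delta$.

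Let $S$ be any set $G_\rho(\theta,\theta')$, or the complement of one, with $\pi(S)\ge\eta$. For $R=2r/\eta$ we have $\lambda(S\cap[-R,R]^r)\ge\eta/2$. Apply Lemma~\ref{lem:tube} to the boundary of $S$. If $\delta=\eta^{C_2}$ with $C_2$ large enough, some point of $S\cap[-R,R]^r$ is at sup-distance more than $\delta$ from this boundary, and so $S$ is $\delta$-fat. The constant $C_2$ depends only on $g$. Enlarge it so that $\delta^{C_1}$ is admissible and~\eqref{eq:twoway} holds at radius $\delta$.

Put $C=C_1C_2$. If $\pi(G_{\eta^C}(\theta,\theta'))\ge\eta$, then this set is $\delta$-fat. The complement of $G_\delta(\theta,\theta')$ is then not $\delta$-fat, so its measure is less than $\eta$. Now apply~\eqref{eq:twoway}.
\end{proof}

\subsection{Learning and accuracy boosting}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Use the decoder of Proposition~\ref{prop:decode} with $\rho=\eta^C$. Suppose that the left side of~\eqref{eq:decode} is at least $\eta$. Then Proposition~\ref{prop:propagate} applies to both $(\theta,\theta')$ and $(\hat\theta,\theta')$, and so $\tv(p_\theta,p_{\hat\theta})\le4\eta$.

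For the first part, take $\eta=\min\{\alpha/24,\beta/(8k)\}$ and $\tilde X=g_\theta(Z)$, and let $\cE$ be the sure event. Apply Proposition~\ref{prop:decode} with $m=k$ and with $1-4\eta$ in place of $\alpha$. The right side of~\eqref{eq:decode} equals $\eta$, and the failure probability is
\[
\beta^*(k,k,1-4\eta)=1-(1-4\eta)^k\le\beta/2.
\]

For the second part, take $\eta=\min\{\alpha/24,\gamma/8\}$. Couple $\tilde X\sim\tilde p$ with $Z$ so that $\cE=\{\tilde X=g_\theta(Z)\}$ has probability at least $\gamma$. Apply Proposition~\ref{prop:decode} with $\gamma/2$ in place of $\alpha$. The right side of~\eqref{eq:decode} is at least $\eta$, and a Chernoff bound gives $\beta^*(m,k,\gamma/2)\le\beta/2$.

In both cases $\dist(p_\theta,L)\le\alpha/6$ with probability at least $1-\beta/2$, and $\log|L|\le k\log m+O_g(\log(1/\eta))$. Fact~\ref{fact:select}, with error $\alpha/2$ and failure probability $\beta/2$, completes the proof.
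\end{proof}

\begin{corollary}[Accuracy costs no public data]\label{coro:boost}
Let $g$ be rational and let $\cQ\subseteq\cQ_g$ be any subclass. Suppose that, for some $\alpha_0<1$, the class $\cQ$ has an $(\alpha_0,\beta_0,\eps)$-learner with $m$ public samples. Then it has an $(\alpha,\beta,\eps)$-learner with $m$ public samples for every $\alpha>0$ and every $\beta>\beta_0$.
\end{corollary}
\begin{proof}
Run the given learner to obtain $q_0$. Draw synthetic samples from $q_0$, and use them as the public input in Theorem~\ref{thm:rational}(2), with $\gamma=1-\alpha_0$, failure probability $\beta-\beta_0$, and fresh private data. The two stages use disjoint private samples, so their composition is public-private $\eps$-DP. A union bound gives the accuracy guarantee.
\end{proof}

Gaussians form the rational model $g_{\mu,A}(z)=\mu+Az$, restricted to invertible $A$ if desired. By~\cite[Theorem~6.1]{bbcks23}, there are $\alpha_d,\beta_d>0$ for which they have no $(\alpha_d,\beta_d,1)$-learner with $d-1$ public samples. Corollary~\ref{coro:boost} shows that they have no such $(\alpha_0,\beta_d/2,1)$-learner for any $\alpha_0<1$.

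\section{Lower bounds}

The hard models reveal the values of an unknown polynomial at very different levels of precision. Until $k$ samples of a given precision have been seen, the polynomial is undetermined at that precision. Write $P_\theta(u)=\sum_{i=1}^k\theta_iu^{i-1}$.

\begin{theorem}[Tightness]\label{thm:lower}
The following hold for every $\eps>0$ and every number of private samples.
\begin{enumerate}
\item If $\beta<\beta^*(m,k,\alpha)$, there is an arithmetic program $g$ with $k$ parameters, depending only on $m,k,\alpha,\beta$, such that $\cQ_g$ has no $(\alpha,\beta,\eps)$-learner with $m$ public samples.
\item The rational model $g_\theta(u)=(u,P_\theta(u))$, with $u$ uniform on $[0,1]$, has no $(\alpha,\beta,\eps)$-learner with fewer than $k$ public samples, for any $\alpha,\beta<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, choose a rational number $s=j_0/M\in(0,1-\alpha)$, with $j_0,M$ positive integers, such that $\beta<\beta^*(m,k,1-s)$. Let $u$ be uniform on $[0,1]$, let $z$ be standard Gaussian, and set
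\begin{equation}\label{eq:hard}
g_\theta(u,z)=\Big(u,\ P_\theta(u)+(1+\theta_1^2)^{-\lfloor Mu\rfloor}z\Big).
\end{equation}
On $[0,1]$ the floor can be computed with finitely many comparisons.

For large $\Lambda$, put $\xi=\Lambda^{1-2j_0}$ and $\theta(w)=(\Lambda,0,\dots,0)+\xi w$. Fix $w$ and $u$, and let $\Lambda\to\infty$. The second coordinate of a sample from $p_{\theta(w)}$ is then Gaussian, with mean $\Lambda+\xi P_w(u)$ and standard deviation $(1+o(1))\Lambda^{-2\lfloor Mu\rfloor}$. The ratio of this standard deviation to $\xi$ tends to $\infty$ if $u<s$, and to $0$ if $u\ge s$.

\paragraph{Removing the private data.} Suppose that $\cA$ is a learner with $n$ private samples, and let $\cA_0$ run $\cA$ on a fixed dummy private dataset. Let $\cE$ be the event that fewer than $k$ public samples have $u\ge s$. It has probability $\beta^*(m,k,1-s)>\beta$. Take the parameter to be $\theta(W)$, where $W$ is standard Gaussian in $\R^k$. By group privacy,
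\[
1-\beta\le1-\Pr[\cE]+e^{\eps n}\Pr[\cE\text{ and $\cA_0$ has error at most $\alpha$}].
\]
We obtain a contradiction by showing that the last probability tends to $0$ as $\Lambda\to\infty$.

\paragraph{A direction that the public data cannot see.} Condition on first coordinates $u_1,\dots,u_m$ that satisfy $\cE$. Their law does not depend on the parameter. Let $\varphi_\Lambda(w)$ be the conditional success probability of $\cA_0$ under $\theta(w)$. There is a unit vector $v\in\R^k$ with $P_v(u_i)=0$ whenever $u_i\ge s$. Fix $N$ and $w$, and let $w_j=w+jv/N^2$ for $j=1,\dots,N$.

The conditional laws of the public data under $\theta(w_1),\dots,\theta(w_N)$ are within $o(1)$ of one another in total variation. Indeed, the standard deviations agree up to a factor $1+o(1)$. The means agree exactly when $u_i\ge s$, and they differ by a vanishing fraction of a standard deviation when $u_i<s$.

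On the other hand, the sets
\[
A_j=\Big\{(u,x):u\ge s,\ |x-P_{\theta(w_j)}(u)|<\frac{\xi|P_v(u)|}{2N^2}\Big\}
\]
are disjoint. Since $P_v$ has finitely many zeros, $p_{\theta(w_j)}(A_j)\to1-s$. A distribution within $\alpha$ of $p_{\theta(w_j)}$ must give $A_j$ mass at least $1-s-\alpha-o(1)$. So any one output succeeds for at most $c+o(1)$ indices $j$, where $c=1/(1-s-\alpha)$. Consequently,
\[
\limsup_{\Lambda\to\infty}\sum_{j=1}^N\varphi_\Lambda(w_j)\le c.
\]
The law of $W+jv/N^2$ is within $1/N$ of the law of $W$ in total variation. By the reverse Fatou lemma,
\[
\limsup_{\Lambda\to\infty}\mathbb E\,\varphi_\Lambda(W)\le\frac{c+1}N.
\]
Since $N$ is arbitrary, the limit is $0$. Dominated convergence over $u_1,\dots,u_m$ proves the first part.

For the second part, delete the noise term in~\eqref{eq:hard} and repeat the argument with $s=0$ and $\xi=1$. Now $\Pr[\cE]=1$, the $N$ conditional laws of the public data coincide, and $p_{\theta(w_j)}(A_j)=1$.
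\end{proof}

The first argument also applies with the noise factor $e^{-\theta_1u}$ in~\eqref{eq:hard} and with $\xi=e^{-\Lambda s}$. This gives a single tame generator that attains $\beta^*(m,k,\alpha)$ for all $m$ and $\alpha$ at once. It is analytic and makes no comparisons, so Theorem~\ref{thm:rational} fails once a single exponential is allowed.

\end{document}
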